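# The attainable order effects of the pseudo-Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract** A Gibbs sampler run with incompatible conditionals has one stationary distribution for each scan order. This article determines which families of answers the $d!$ orders can give, and how much incompatibility each family requires. We consider fixed, strictly positive conditionals of $d\ge3$ finite variables, two of which have a hidden component that is summed out. A family of positive distributions is attained exactly if and only if it obeys the circular marginal identities of Kuo and Wang. Let $W$ be the largest distance between circularly related members of the family, and $B$ the largest distance between any two. With mixing time at most $t$ and at most $L$ levels per hidden component, the least incompatibility that produces the family is of order $W+B/\min\{\sqrt t,L\}$. This holds once $t$ and $L$ exceed a constant, and all constants depend only on the format of the observed table and a lower bound on the prescribed probabilities. Thus the rotations of a scan nearly agree in every nearly compatible model, whereas arbitrarily small incompatibility can assign arbitrary positive distributions to the $(d-1)!$ circular classes.

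**Keywords** Auxiliary variable · Incompatibility · Mixing time · Multiple imputation · Scan order · Stationary distribution

## 1 Introduction

Dependency networks (Heckerman et al. 2000) and imputation by chained equations describe a multivariate distribution through one conditional model per variable. These conditionals seldom belong to a common joint distribution. The Gibbs sampler built from them is then called a pseudo-Gibbs sampler, and its limit depends on the order in which the variables are visited. Opinions on this order effect differ. Hughes et al. (2014) suggested that it may be negligible, while Chen et al. (2011, 2013) found large differences and proposed to combine several orders. Muré (2019) argued for the random scan as a compromise.

Kuo and Wang (2019) showed that orders which are rotations of one another share certain marginal distributions, and that orders with the same last variable share a conditional. By counting parameters, they argued that there is no further commonality. Their count concerns the full joint distributions. It does not say which marginal conclusions can occur together, or how far apart they can be when the incompatibility is slight. Recent work on random scans gives upper bounds on the error caused by inexact conditionals (Takabatake and Akaho 2026; Lin et al. 2026), but does not describe what the systematic scans can jointly produce.

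This article gives that description for fixed positive conditionals of $d\ge3$ finite variables. Two of the variables may carry information that the analyst sums out; for instance, they may be auxiliary variables, or variables whose categories are grouped. We prove that every family of positive distributions obeying the circular identities is then produced exactly by a single conditional model (Theorem 2). We also find the least incompatibility needed, up to constants that depend on the format of the observed table and the smallest prescribed probability (Theorem 3). For a mixing time of at most $t$ sweeps and at most $L$ hidden levels, both above a constant, it is
$$
(\text{spread within circular classes})+\frac{\text{spread over all orders}}{\min\{\sqrt t,\,L\}} .
$$
The necessity of both terms (Theorem 1) follows from familiar information and perturbation arguments. The main work is the converse. We first build a perturbation to which only one circular class responds (Lemma 1), and then accumulate such perturbations along a tree of models (Lemma 4).

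The results reconcile the two opinions above. For fixed $d\ge3$, incompatibility $\varepsilon\le1$ and mixing time $t$ above a constant, the worst order effect is of size $\min\{1,\varepsilon\sqrt t\}$, but only of size $\varepsilon$ among the rotations of one order (Corollary 2). The effect is negligible when $\varepsilon^2t$ is small, and the circular classes can disagree in any prescribed way when it is large enough.

## 2 The size of order effects

Let $X=X_1\times\cdots\times X_d$ be finite, with $d\ge3$. A *$j$-line* is a set of cells obtained by fixing $x_{-j}$ and varying $x_j$. A conditional model $F$ consists of functions $f_1,\ldots,f_d\ge0$ on $X$, where $f_j$ sums to one on every $j$-line. It is *positive* if all $f_j>0$. For a signed measure $\mu$ with $x_{-j}$-marginal $\mu_{-j}$, the update of $x_j$ is
$$
(\mu T_j)(x)=\mu_{-j}(x_{-j})f_j(x).
$$
A scan order $u=(u_1,\ldots,u_d)$ has the sweep $T_u=T_{u_1}\cdots T_{u_d}$. In a positive model, $T_u$ has a unique stationary probability distribution (pdf) $\pi^u$.

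Let $\Gamma$ be the set of the $(d-1)!$ circular classes, that is, orders up to rotation. An order is determined by its class $c$ and its last variable $j$, so we also write $\pi^{c,j}$. Let $j^-$ denote the variable that precedes $j$ in $c$. By uniqueness, the stationary pdfs are the only pdfs that satisfy
$$
\pi^{c,j}=\pi^{c,j^-}T_j\qquad(1\le j\le d); \tag{1}
$$
see Theorem 4 of Kuo and Wang (2019).

Write $\|\cdot\|$ for the $\ell^1$ norm, $I$ for the Kullback–Leibler divergence, and $\delta_x$ for the unit mass at $x$. For a family $G=(g^u)$ indexed by scan orders, put
$$
|G|=\max_u\|g^u\|,\qquad W(G)=\max_{c,j,k}\|g^{c,j}-g^{c,k}\|,\qquad B(G)=\max_{u,v}\|g^u-g^v\| .
$$
These are seminorms, and $W(G)\le B(G)\le2|G|$. The *incompatibility* of a positive model is
$$
\iota(F)=\inf_q\max_{j,x}\left|\log\frac{f_j(x)}{q_{j|-j}(x)}\right|,
$$
where $q$ ranges over the positive pdfs on $X$ and $q_{j|-j}=q/q_{-j}$. The *mixing time* $\tau(F)$ is the least $t$ such that $\|\delta_xT_u^t-\pi^u\|\le1/2$ for all $x$ and $u$.

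**Theorem 1** *Let $F$ be a positive model, $\Pi=(\pi^u)$ and $N=|X|/|X_1|$. Then*
$$
W(\Pi)\le d\,\iota(F),\qquad B(\Pi)\le4\,\iota(F)\min\{\sqrt{d\,\tau(F)},\;dN\}.
$$

*Proof* If two pdfs satisfy $|\log(\mu/\nu)|\le a$, then Hoeffding's lemma and Pinsker's inequality give
$$
I(\mu;\nu)\le a^2/2,\qquad\|\mu-\nu\|\le a. \tag{2}
$$
Take $\varepsilon>\iota(F)$ and a positive $q$ such that $s_j=\log(f_j/q_{j|-j})$ satisfies $|s_j|\le\varepsilon$. It suffices to prove the bounds with $\varepsilon$ in place of $\iota(F)$.

Fix $c$ and set $D_j=\pi^{c,j}-\pi^{c,j^-}$. On each $j$-line, $D_j$ sums to zero and $\log(\pi^{c,j}/q)-s_j$ is constant. Hence
$$
I(\pi^{c,j^-};q)-I(\pi^{c,j};q)=I(\pi^{c,j^-};\pi^{c,j})-\sum_xD_j(x)s_j(x).
$$
The left sides sum to zero over $j$. Pinsker's inequality gives $\frac12\sum_j\|D_j\|^2\le\varepsilon\sum_j\|D_j\|$, so $\sum_j\|D_j\|\le2d\varepsilon$. Two points of a closed polygon are at most half its perimeter apart. This proves the first bound.

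Next, start at $q$ and run $\tau=\tau(F)$ sweeps, once with the conditionals of $q$ and once with $F$. By the chain rule and (2), the divergence between the two path distributions is at most $d\tau\varepsilon^2/2$. The first run has law $q$ throughout, so $\|q-qT_u^\tau\|\le\varepsilon\sqrt{d\tau}$. The matrix $T_u^\tau$ contracts measures of total mass zero by a factor $1/2$. Therefore $\|q-\pi^u\|\le2\varepsilon\sqrt{d\tau}$ for every $u$.

Finally, begin the sweeps of $c$ with $x_1$. The values of $x_{-1}$ at the ends of the sweeps form a Markov chain on $N$ states. Its transition probabilities are within a factor $e^{d\varepsilon}$ of those obtained from $q$. By the Markov chain tree theorem, stationary probabilities are proportional to sums, over rooted spanning trees, of products of $N-1$ transition probabilities (Anantharam and Tsoucas 1989). The stationary pdf is thus within a factor $e^{2(N-1)d\varepsilon}$ of $q_{-1}$. Each $\pi^{c,j}$ is obtained from it by at most $d$ updates, so $|\log(\pi^{c,j}/q)|\le2dN\varepsilon$. Now apply (2). □

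The first argument is related to the Pythagorean bound of Takabatake and Akaho (2026), and the last is the entrywise perturbation bound of O'Cinneide (1993). Note that the bound on $W$ involves neither the mixing time nor the number of categories.

We now describe what the analyst sees. Fix an observed table $\Omega=\Omega_1\times\cdots\times\Omega_d$, with $|\Omega_j|\ge2$ for $j\ge3$, and a cell $y^\circ\in\Omega$. An *extension* of $\Omega$ is a table
$$
X=(\Omega_1\times H_1)\times(\Omega_2\times H_2)\times\Omega_3\times\cdots\times\Omega_d ,
$$
where $H_1$ and $H_2$ are finite sets of *hidden levels*. It still has $d$ variables, the first two being $x_1=(y_1,h_1)$ and $x_2=(y_2,h_2)$. We write its cells as $(y;h_1,h_2)$. The *observed family* of a model on $X$ consists of the $y$-marginals of the $\pi^u$. If $\Omega_1$ and $\Omega_2$ are singletons, then $x_1$ and $x_2$ are auxiliary variables and we observe the joint distribution of $x_3,\ldots,x_d$.

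A family $G$ of signed measures on $\Omega$ is *circular* if
$$
g^{c,j}_{-j}=g^{c,j^-}_{-j}\qquad\text{for all }c\text{ and }j. \tag{3}
$$
By (1), every observed family is circular. Marginalization does not increase $W$ or $B$, so Theorem 1 applies to observed families as well.

The *currents* of a circular family in class $c$ are the differences $D_j=g^{c,j}-g^{c,j^-}$. They belong to
$$
Z=\Big\{(D_1,\ldots,D_d):\ D_j\text{ sums to zero on every }j\text{-line of }\Omega,\ \sum_jD_j=0\Big\}.
$$
Every $D\in Z^\Gamma$ is the system of currents of some circular family $G$. The value $W(G)$ depends only on $D$ and defines a norm $W(D)$ on $Z^\Gamma$.

The space $Z$ consists of the circulations on the *incidence graph*, which joins each cell to the lines through it. Hence it is spanned by the currents of closed walks. Here a walk changes one variable at a time, and a step from $y$ to $y'$ in direction $j$ contributes $\delta_{y'}-\delta_y$ to $D_j$.

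## 3 The response of a single circular class

It is convenient to build models with zeros and to remove the zeros afterwards. Let $S\subset X$ be *connected*, meaning that any two of its cells are joined by a walk within $S$. Take weights $w_1,\ldots,w_d$ that are positive on $S$ and zero elsewhere. Let $f_j$ be proportional to $w_j$ on the $j$-lines that meet $S$, and uniform on the other $j$-lines.

The sampler never leaves $S$, and every sweep is irreducible on $S$. From any other cell it enters $S$ within one sweep with positive probability, because it can copy the coordinates of a chosen cell of $S$ until it updates a line that meets $S$. Each sweep therefore has a unique stationary pdf, whose support is $S$, and (1) holds.

*Filling* the model means replacing all zero weights by $\eta>0$. The filled model is positive, and its conditionals and stationary pdfs converge to the original ones as $\eta\to0$. Here we use the fact that a stationary pdf depends continuously on the transition matrix wherever it is unique.

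A *source* is a tuple $e=(e_1,\ldots,e_d)$ of signed measures on $X$ such that $e_j$ sums to zero on every $j$-line. It is a *$k$-source* if $e_j=0$ for $j\ne k$. Suppose that each sweep has a unique stationary pdf. The *response* to $e$ is the family of measures of total mass zero that solves
$$
\gamma^{c,j}=\gamma^{c,j^-}T_j+e_j . \tag{4}
$$
The identity minus a sweep is invertible on measures of mass zero. Hence the response exists, is unique, and is continuous in the $T_j$. At the conditionals of a positive pdf $q$, differentiation of (1) shows that the response is the derivative of $(\pi^{c,j})$ when each $f_j$ moves in the direction $e_j/q_{-j}$.

The same source enters (4) for every class. The next lemma shows how to make it act on one class alone. It uses a chain of cells that only one order can traverse within a sweep; He et al. (2016) used sequences of dependencies of this kind to separate the mixing times of scans.

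**Lemma 1** *Let $q$ be a positive pdf on an extension with $|H_2|\ge2$. Take finitely many triples $(c,x,x')$, where $x\neq x'$ lie on a $k$-line and $k$ is the predecessor of $1$ in $c$. One can add two levels to $H_1$ for each triple, and find positive pdfs $q^\eta\to q$ on the enlarged table, with the following property.*

*For each triple there is a source whose response under $q^\eta$, after merging, converges as $\eta\to0$. In class $c$ the limit is the response under $q$ to the $k$-source $\delta_x-\delta_{x'}$, and in every other class it is zero. Here merging identifies the new levels of each triple with the level $h_1$ of its cell $x$.*

*Proof* Write $c=(1,c_2,\ldots,c_d)$, so that $c_d=k$. Choose values $v_0,\ldots,v_{d-1}$ of $x_{-1}$ such that $v_{d-1}=x_{-1}$, $v_{d-2}=x'_{-1}$, and $v_{i-1}$ differs from $v_i$ exactly in the variable $c_{i+1}$. This is possible because $|X_j|\ge2$ for $j\ge2$. Only consecutive $v_i$ differ in a single variable.

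Add levels $z^+$ and $z^-$, and let $y_1$ be the first observed coordinate of $x$. Give the cells $((y_1,z^\pm),v_i)$ weight $\eta$ for $i\le d-2$, and weight $2^{\pm1}\eta$ for $i=d-1$. Do this for every triple. Give all other new cells weight $\eta^2$, keep $q$ on the old cells, and normalize to obtain $q^\eta$.

The conditionals of $q^\eta$ converge as $\eta\to0$. In the limit, the update of $x_1$ sends all mass to the old cells, where the sampler is that of $q$. Every limiting sweep thus has a unique stationary pdf, and it suffices to compute the limiting response. Take the $1$-source
$$
e_1=3\cdot2^{d-2}\big(\delta_{((y_1,z^+),v_0)}-\delta_{((y_1,z^-),v_0)}\big).
$$
Immediately after the update of $x_1$, the part of the response on the new levels is $e_1$. During the other $d-1$ updates, its two point masses move along their chains. After merging they cancel, unless they can be at $v_{d-2}$ when $x_k$ is updated. This requires $c_2,\ldots,c_d$ to be visited in that order, so it happens only in class $c$.

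In class $c$ each point mass reaches $v_{d-2}$ with probability $2^{-(d-2)}$. It then moves to $v_{d-1}$ with probability $2/3$ at level $z^+$ and $1/3$ at level $z^-$. The merged contribution of the new levels is therefore $\delta_x-\delta_{x'}$ after the update of $x_k$ in class $c$, and zero in all other cases. The next update of $x_1$ is unaffected by merging. Hence the merged response solves (4) on the old table, with $e_k=\delta_x-\delta_{x'}$ in class $c$ and with no source in the other classes. □

Our first use of Lemma 1 is to prescribe small currents independently in all classes.

**Lemma 2** *There are $\rho>0$, a positive pdf $q^0$ on an extension, and a smooth family of positive models $F^0(D)$, for $D\in Z^\Gamma$ with $W(D)\le\rho$, such that $F^0(0)$ consists of the conditionals of $q^0$ and the observed family of $F^0(D)$ has currents $D$.*

*Proof* Choose a finite nonempty collection of closed walks in $\Omega$, starting at $y^\circ$, whose currents span $Z$. Begin each with a step in direction $k$ and its reversal, for every $k\ge3$. This does not change its current.

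We lift a walk $y^0,\ldots,y^n=y^0$ to an extension. Give it hidden levels $1,\ldots,n$ of its own in both $H_1$ and $H_2$, and let all walks share a level $0$. Start at $(y^\circ;0,0)$. Replace step $i$ by a move of $x_1$ that sets $h_1=i$, then a move of $x_2$ that sets $h_2=i$, and then, if the step has direction $j\ge3$, a move of $x_j$. The change from $y^{i-1}$ to $y^i$ is made during the move of the corresponding variable. At the end, set $h_1=0$ and then $h_2=0$. The current of the lifted walk has the current of the original walk as its $y$-marginal.

Let $S$ be the set of visited cells. Two cells on a line share $h_1$ or $h_2$, and inspection of these cells shows that the only lines with more than one cell of $S$ are the lines of the moves. All first moves lie on one $1$-line, and all last moves on one $2$-line. The lines of the other moves are distinct and contain two cells of $S$ each.

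Ignoring lines with a single cell, the incidence graph of $S$ thus consists of the two common lines joined by internally disjoint paths: one through $(y^\circ;0,0)$, and one for each walk. Each of the latter passes through a $k$-line for every $k\ge2$. Consequently, for any $k\ge2$, deleting the $k$-lines leaves a forest.

Give all cells of $S$ weight one. Fix a class $c$, let $k$ precede $1$ in $c$, and let $(D_j)$ be the current of a lifted walk. Choose measures $\Theta^j$ on $S$ with $\Theta^j-\Theta^{j^-}=D_j$. Working outwards along each tree of the forest, choose a function $\varphi$ on $S$ such that, for all $j\ne k$, the measure $\gamma^j=\Theta^j+\varphi$ is constant on the cells of $S$ in each $j$-line. Add a constant to $\varphi$ to make the total masses zero. Then
$$
\gamma^{j^-}T_j=\gamma^jT_j=\gamma^j\qquad(j\ne k).
$$
So $(\gamma^j)$ is the response in class $c$ to the $k$-source $\gamma^k-\gamma^kT_k$.

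For each $c$, the linear map from $k$-sources to the observed currents of the response is therefore onto $Z$. Surjectivity is an open condition, so it persists after filling with a small weight. Apply Lemma 1 to the resulting positive pdf, with all possible triples. The measures $\delta_x-\delta_{x'}$ span the $k$-sources, and merging does not change $y$-marginals. For small $\eta$, the map from sources to observed currents under $q^0=q^\eta$ is thus onto $Z^\Gamma$.

This map is the derivative of the smooth map that sends a positive model to its observed currents. The latter vanishes at the conditionals of $q^0$. The implicit function theorem gives it a smooth local right inverse. □

A *module* is a positive model on an extension, together with a positive reference pdf $q$, a $1$-line $A^{\rm in}$ and a $2$-line $A^{\rm out}$. We call these lines the inlet and the outlet, and require each to contain a cell with $y=y^\circ$. Define
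$$
a^{\rm in}(c)=\frac{\pi^{c,1}(A^{\rm in})}{q(A^{\rm in})},\qquad a^{\rm out}(c)=\frac{\pi^{c,2}(A^{\rm out})}{q(A^{\rm out})}.
$$

**Lemma 3** *For some $\rho>0$ there is a smooth family of modules $F^1(r)$, for $r\in\mathbb R^\Gamma$ with $\max_c|r(c)|\le\rho$, such that*
$$
a^{\rm out}(c)/a^{\rm in}(c)=e^{r(c)}\qquad(c\in\Gamma).
$$
*The table, the inlet, the outlet and the reference pdf $q^1$ do not depend on $r$, and $F^1(0)$ consists of the conditionals of $q^1$.*

*Proof* Start with $H_1=H_2=\{0,1\}$ and the uniform pdf $q$. Let the inlet pass through $x=(y^\circ;0,0)$ and the outlet through $(y^\circ;1,0)$. For a class $c$ in which $k$ precedes $1$, take another cell $x'$ on the $k$-line through $x$, and put $e_k=\delta_x-\delta_{x'}$.

The updates of $q$ commute and $e_kT_k=0$. Hence $\gamma^{c,k}=e_k$, and the other members of the response are its successive updates. In particular, $\gamma^{c,1}(A^{\rm in})=1$. If $k=2$, then $\gamma^{c,2}(A^{\rm out})=0$. Otherwise $\gamma^{c,2}$ is the difference of two pdfs under which $x_1$ is uniform, so $\gamma^{c,2}(A^{\rm out})\le1/|X_1|$. The derivative of $\log\{a^{\rm out}(c)/a^{\rm in}(c)\}$ is therefore at most
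$$
\frac{|X|}{|X_1||X_2|}-\frac{|X|}{|X_1|}<0 .
$$
Apply Lemma 1 to these triples, one for each class. Merging into the level $h_1=0$ changes the mass of neither the inlet nor the outlet. As $\eta\to0$, the derivatives of the $|\Gamma|$ log-ratios along the $|\Gamma|$ sources converge to an invertible diagonal matrix. Fix a small $\eta$, set $q^1=q^\eta$, and use the inverse function theorem. □

We use one $\rho$ for both lemmas. By smoothness, the logarithms of the conditionals and of the stationary probabilities of $F^0$ and $F^1$ are Lipschitz in the parameters, with constants depending only on $\Omega$.

## 4 The attainable pseudo-Gibbs distributions

Place a module at each vertex $v$ of a finite rooted tree, with disjoint hidden levels for different vertices. Form the extension whose sets $H_1$ and $H_2$ are the unions of these levels. For a parent $v$ and a child $v'$, define the *bridge into $v'$* as the cell $(y^\circ;h_1,h_2)$, where $h_1$ is the level of the outlet of $v$ and $h_2$ is the level of the inlet of $v'$.

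Let $S$ consist of the tables of the modules and the bridges. It is connected and meets every $1$-line. Given positive numbers $m_v$ and $\beta$, use the weights
$$
w_j=m_v\,q^v_{-j}\,f^v_j\ \text{ on module }v,\qquad w_j=\beta\ \text{ on each bridge}, \tag{5}
$$
where $q^v$ and $f_j^v$ are the reference pdf and the conditionals of module $v$. Denote the stationary pdfs of that module by $\pi_v^{c,j}$.

**Lemma 4** *Put $\lambda_v(c)=1$ at the root, and $\lambda_{v'}(c)=\lambda_v(c)\,a_v^{\rm out}(c)/a_v^{\rm in}(c)$ for each child $v'$ of $v$. Up to a normalizing factor that depends only on $c$, the stationary pdf $\pi^{c,j}$ of the model (5) equals*
$$
\frac{m_v\lambda_v(c)}{a_v^{\rm in}(c)}\,\pi_v^{c,j}\ \text{ on module }v,\qquad\beta\lambda_{v'}(c)\ \text{ on the bridge into }v'.
$$

*Proof* Call this measure $\mu^{c,j}$. By (1) for the modules, $\mu^{c,j}$ and $\mu^{c,j^-}$ have the same mass on every $j$-line. To verify (1) for $\mu$, it remains to show that $\mu^{c,j}/w_j$ is constant on the cells of $S$ in each $j$-line.

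No line meets two modules. On a $j$-line $A$ of module $v$, the ratio is the constant
$$
\frac{\lambda_v(c)}{a_v^{\rm in}(c)}\cdot\frac{\pi_v^{c,j}(A)}{q^v(A)} .
$$
This is $\lambda_v(c)$ on the inlet, and $\lambda_{v'}(c)$ on the outlet for any child $v'$. The bridge into $v'$ has ratio $\lambda_{v'}(c)$. It shares a line with other cells of $S$ only along the inlet of $v'$ and the outlet of $v$, so the ratios agree. □

The mixing time will be controlled by a Nash inequality, following the method of Diaconis and Saloff-Coste (1996).

**Lemma 5** *Consider a model given by weights on a connected set $S$, and suppose that $\pi^u(x)\ge\pi_*$ for all $u$ and all $x\in S$. For every pdf $\mu$ on $S$, every order $u$ and every $t\ge1$,*
$$
\|\mu T_u^t-\pi^u\|^2\le\frac{4d|S|}{\pi_*t}.
$$

*Proof* Let $\phi_0=\mu T_u^t/\pi^u$, and let $V_t$ be its variance under $\pi^u$. Let $\phi_i$ be the density after $i$ further updates, relative to $\pi^uT_{u_1}\cdots T_{u_i}$. Then $\phi_i$ is the conditional expectation of $\phi_{i-1}$ given $x_{-u_i}$ under the preceding stationary pdf. The two stationary pdfs have the same $x_{-u_i}$-marginal. Therefore
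$$
V_t-V_{t+1}\ge\pi_*\sum_{i=1}^d\sum_{x\in S}\{\phi_{i-1}(x)-\phi_i(x)\}^2 .
$$
Put $b(x)=\sum_i|\phi_{i-1}(x)-\phi_i(x)|$. If $x$ and $x'$ lie on a $u_i$-line, then $\phi_i(x)=\phi_i(x')$, so $|\phi_0(x)-\phi_0(x')|\le b(x)+b(x')$. Summing along a walk without repeated cells gives
$$
\max\phi_0-\min\phi_0\le2\sum_{x\in S}b(x)\le2\sqrt{d|S|(V_t-V_{t+1})/\pi_*}.
$$
Since $\phi_0$ is nonnegative with mean one, $V_t\le\max\phi_0-1\le\max\phi_0-\min\phi_0$. Thus $1/V_{t+1}-1/V_t\ge\pi_*/(4d|S|)$ whenever $V_{t+1}>0$. The claim follows from $\|\mu T_u^t-\pi^u\|^2\le V_t$. □

**Theorem 2** *For every observed table $\Omega$ and every $\theta>0$, there is a constant $C$ with the following property. Let $G$ be a circular family of pdfs on $\Omega$ whose entries are all at least $\theta$, and let $\ell\ge1$ be an integer. Then $G$ is the observed family of a positive model $F$ on an extension, with*
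$$
\iota(F)\le C\Big\{W(G)+\frac{B(G)}\ell\Big\},\qquad\tau(F)\le C\ell^2,\qquad|H_1|,|H_2|\le C\ell .
$$

*Proof* Write $W=W(G)$, $B=B(G)$ and $E=W+B/\ell$. If $B=0$, use the conditionals of the common pdf. They are at least $\theta$, so the mixing time is bounded. Assume from now on that $B>0$, so that $0<E\le2B\le4$.

Set $\alpha=\theta/8$ and $\xi=\min\{\theta/4,\alpha\rho/8\}$. Let $\mathcal N$ be the compact convex set of circular families $G'$ of unit mass with
$$
|G'-G|\le\xi B,\qquad W(G'-G)\le\xi E .
$$
Their entries are at least $\theta/2$, and they satisfy $W(G')\le2E$ and $B(G')\le3B$. We construct a model that depends continuously on $G'\in\mathcal N$ and nearly produces $G'$. A fixed point will then remove the error.

The construction has a small constant $\kappa\le\theta/32$ and a large integer $M$. In Steps 1–3, the constants in $O(\cdot)$ depend only on $\Omega$ and $\theta$, and not on $\kappa$ or $M$.

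*Step 1: the tree.* The root carries $F^1(0)$, and $K$ paths leave it, where $K$ is specified in Step 2. Each path has its own vector $r\in\mathbb R^\Gamma$. It consists of $M\ell$ copies of $F^1(r/(M\ell))$, called relays, followed by one terminal module. Put $\beta=\kappa/(KM\ell)$, and take $m_v=\beta$ at the root and the relays.

Suppose a terminal has multiplier $m$ in (5), and we want it to have mass $\Lambda(c)$ in class $c$ before normalization. By Lemmas 3 and 4, this is achieved by
$$
r(c)=\log\{\Lambda(c)\,a^{\rm in}(c)/m\}, \tag{6}
$$
where $a^{\rm in}$ refers to the terminal. Along the path, $\lambda_v(c)$ lies between $1$ and $e^{r(c)}$.

Let $J$ be the unnormalized observed family contributed by the root, the relays and the bridges. When all $r$ vanish, its members are equal to one measure $J_0$. This measure has mass at most $4\kappa$ and does not depend on $G'$.

*Step 2: the terminals.* Their inlets and outlets are fixed arbitrarily. We arrange that the total unnormalized observed family is $G'+\Delta$, where
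$$
|\Delta|=O(\kappa B),\qquad W(\Delta)=O(\kappa E). \tag{7}
$$

First suppose that $W\le\alpha\rho/2$. The currents $D$ of $G'$ then satisfy $W(D)\le\alpha\rho$. Use one terminal $F^0(D/\alpha)$, with reference $q^0$ and $\Lambda=m=\alpha$, and denote its observed family by $\nu$. The remainder
$$
R=G'-J_0-\alpha\nu
$$
has no currents, so it consists of one measure $R^c$ for each class. These measures have a common mass $s\le1$ and entries at least $\theta/4$. Also $B(R)=O(B)$, because $\alpha B(\nu)=O(W(D))$ and $W(D)\le3B$.

For each $y\in\Omega$, add a terminal on a copy of $\Omega$, whose reference pdf and conditionals are those of $p_y=(1-\alpha|\Omega|)\delta_y+\alpha$. Give it the masses
$$
\Lambda_y(c)=\frac{R^c(y)-\alpha s}{1-\alpha|\Omega|}\ge\frac\theta8 ,
$$
and take $m=\Lambda_y(c_0)$ for a fixed class $c_0$. Thus $K=|\Omega|+1$. Since $\sum_y\Lambda_y(c)p_y=R^c$, we have $\Delta=J-J_0$.

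All the vectors (6) are $O(B)$, so $\lambda_v(c)=1+O(B)$. The stationary pdfs of a relay differ from $q^1$ by $O(B/\ell)$, and its $\log a^{\rm in}$ is $O(B/\ell)$. Each relay therefore contributes $O(\beta B)$ to $|\Delta|$ and $O(\beta B/\ell)$ to $W(\Delta)$. Each bridge contributes $O(\beta B)$ to $|\Delta|$ and nothing to $W(\Delta)$. Summation gives (7).

Now suppose that $W>\alpha\rho/2$, so that $B$ and $E$ are bounded below. Take $K=|\Gamma|$. For each class $c$, use a terminal on a copy of $\Omega$, with uniform reference pdf, whose $j$th conditional is that of $g'^{\,c,j}$. By (3) and (1), its stationary pdfs in class $c$ are exactly the $g'^{\,c,j}$. Set $m=1$, $\Lambda(c)=1$, and $\Lambda(c')=\kappa$ for $c'\ne c$.

These conditionals are at least $\theta/2$, so $\log a^{\rm in}=O(1)$. Hence $\log\kappa-O(1)\le r\le O(1)$, and $|J|=O(\kappa)$. The terminals contribute $G'+O(\kappa)$, and (7) holds again.

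*Step 3: the constants.* Let $z_c$ be the common mass of the members of $\Delta$ in class $c$. The normalized observed family $\Phi(G')$ satisfies, in that class,
$$
\Phi(G')-G'=\frac{\Delta-z_cG'}{1+z_c}.
$$
By (7), we can fix $\kappa$, depending only on $\Omega$ and $\theta$, so that throughout $\mathcal N$
$$
|\Phi(G')-G'|\le\xi B/2,\qquad W(\Phi(G')-G')\le\xi E/2. \tag{8}
$$
The bounds on $r$ in Step 2 do not involve $M$. We can therefore fix $M$, again depending only on $\Omega$ and $\theta$, so that $|r(c)|/M\le\rho$. All relays are then defined. From here on, constants may depend on these choices.

*Step 4: incompatibility and mixing.* The tree has $O(\ell)$ vertices and its modules have bounded size. Hence $|S|$, $|H_1|$ and $|H_2|$ are $O(\ell)$.

Define $q=m_vq^v$ on module $v$ and $q=\beta$ on the bridges. We claim that
$$
|\log(w_j/q)|=O(E)\quad\text{on }S. \tag{9}
$$
The left side is $O(B/\ell)$ on the relays and $O(W(G'))$ on the terminal $F^0$. It vanishes on the root, the bridges and the terminals $p_y$. On the terminals of the second case it is bounded, and there $E$ is bounded below. This proves (9).

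By Lemma 4, all stationary probabilities on $S$ are at least a positive constant times $1/\ell$. Every $1$-line meets $S$, so the sampler is in $S$ after one sweep. Lemma 5 gives an integer $t=O(\ell^2)$ such that
$$
\|\delta_xT_u^t-\pi^u\|\le1/4 \tag{10}
$$
for all cells $x$, all orders $u$ and all $G'\in\mathcal N$.

*Step 5: positivity and exactness.* Fill the weights, and also $q$, with $\eta$ outside $S$. By (9), the resulting positive model has incompatibility $O(E)$ for every $\eta$. Let $\Phi_\eta(G')$ be its observed family.

The table and $S$ do not depend on $G'$. The conditionals, and hence the stationary pdfs, are jointly continuous in $(G',\eta)\in\mathcal N\times[0,1]$. By compactness, for small $\eta>0$ the bound (10) holds with $1/2$ in place of $1/4$, and (8) holds for $\Phi_\eta$ with right sides $\xi B$ and $\xi E$. The continuous map
$$
G'\longmapsto G+G'-\Phi_\eta(G')
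$$
then sends $\mathcal N$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi_\eta(G')=G$. □

Let $\iota^*(G;t,L)$ be the infimum of $\iota(F)$ over the positive models that have observed family $G$, mixing time at most $t$, and $|H_1|,|H_2|\le L$.

**Theorem 3** *For every observed table $\Omega$ and every $\theta>0$, there is a constant $C$ such that, for every circular family $G$ of pdfs with entries at least $\theta$ and all $t,L\ge C$,*
$$
\frac1C\left\{W(G)+\frac{B(G)}{\min\{\sqrt t,L\}}\right\}\le\iota^*(G;t,L)\le C\left\{W(G)+\frac{B(G)}{\min\{\sqrt t,L\}}\right\}.
$$

*Proof* The lower bound follows from Theorem 1, since $N\le|\Omega|L$. For the upper bound, let $C_0\ge1$ be the constant of Theorem 2 and take $\ell=\lfloor\min\{\sqrt t,L\}/C_0\rfloor$. This is at least one when $t,L\ge C_0^2$. □

**Corollary 1** *A family of positive pdfs on $\Omega$ is the observed family of a positive model on some extension if and only if it is circular. It can be attained with arbitrarily small incompatibility if and only if it is constant on each circular class.*

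*Proof* Necessity follows from (1) and Theorem 1. Sufficiency follows from Theorem 2, with $\ell\to\infty$ for the second statement. □

The second statement needs both hidden components. If $|H_2|=1$, then Theorem 1 gives $B(G)\le4d|\Omega|\,\iota(F)$, however large $H_1$ is.

*Example 1* Let $d=3$, let $x_1$ and $x_2$ be auxiliary, and let $x_3$ be binary. Prescribe $P(x_3=1)=0.01$ for the order $(1,2,3)$ and its rotations, and $P(x_3=1)=0.99$ for $(1,3,2)$ and its rotations. For every $\varepsilon\in(0,1)$, these values are attained exactly by a positive model whose conditionals are all within a factor $e^\varepsilon$ of those of one joint pdf. The auxiliary variables have $O(1/\varepsilon)$ categories and the mixing time is $O(1/\varepsilon^2)$. By Theorem 1, neither order of magnitude can be reduced. Likewise, for $d=4$ the six circular classes can be assigned any six positive tables for $(x_3,x_4)$.

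The last result concerns the full joint distributions, with nothing summed out.

**Corollary 2** *For each $d\ge3$ there is a constant $C_d$ such that the following holds for $0<\varepsilon\le1$ and $t\ge C_d$. Over all positive models of $d$ finite variables with $\iota(F)\le\varepsilon$ and $\tau(F)\le t$, the supremum of $W(\Pi)$ is within a factor $C_d$ of $\varepsilon$, and the supremum of $B(\Pi)$ is within a factor $C_d$ of $\min\{1,\varepsilon\sqrt t\}$.*

*Proof* The upper bounds follow from Theorem 1 and $B(\Pi)\le2$. For the lower bounds, take $\Omega=\{0,1\}^d$. Apply Theorem 2, with $\ell$ of order $\sqrt t$, to the uniform family plus $sG_1$, where $G_1$ is a fixed circular family of mass zero. First choose $W(G_1)>0$, and let $s$ be a small multiple of $\varepsilon$. Then choose $W(G_1)=0<B(G_1)$, and let $s$ be a small multiple of $\min\{1,\varepsilon\sqrt t\}$. The distances between the joint pdfs are at least those between their observed marginals. □

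## 5 Conclusions

Once two variables have hidden components with sufficiently many levels, the circular identities of Kuo and Wang (2019) are the only restrictions on the positive distributions that the scan orders report. The shared conditionals, which tie the classes together in the full table, impose no further restriction on the observed table.

The two kinds of order effect have different sizes. Disagreement within a circular class requires incompatibility of the same order. Disagreement between classes can be built up from arbitrarily small incompatibility, at the cost of a mixing time proportional to its inverse square. Agreement among the $d$ rotations of one order is therefore, by itself, no guarantee that the order is immaterial. Even exact agreement of the observed distributions among all classes but one leaves the remaining class free. A guarantee does follow from small incompatibility together with fast mixing, and Theorem 1 gives it at the correct rate for fixed $d$.

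The constants in Theorems 2 and 3 have not been optimized, and the construction grows rapidly with $d$. Its conditionals are unrestricted tables, so particular regression families may allow fewer order effects. The conditionals are also held fixed. Chained equations that refit them at every step, as studied by Liu et al. (2014) and Zou and Näf (2026), are outside the scope of these theorems.

## References

Anantharam, V., Tsoucas, P. (1989). A proof of the Markov chain tree theorem. *Statistics and Probability Letters*, *8*, 189–192.

Chen, S.-H., Ip, E. H., Wang, Y. J. (2011). Gibbs ensembles for nearly compatible and incompatible conditional models. *Computational Statistics and Data Analysis*, *55*, 1760–1769.

Chen, S.-H., Ip, E. H., Wang, Y. J. (2013). Gibbs ensembles for incompatible dependence networks. *WIREs Computational Statistics*, *5*, 478–485.

Diaconis, P., Saloff-Coste, L. (1996). Nash inequalities for finite Markov chains. *Journal of Theoretical Probability*, *9*, 459–510.

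He, B., De Sa, C., Mitliagkas, I., Ré, C. (2016). Scan order in Gibbs sampling: Models in which it matters and bounds on how much. arXiv:1606.03432.

Heckerman, D., Chickering, D. M., Meek, C., Rounthwaite, R., Kadie, C. (2000). Dependency networks for inference, collaborative filtering, and data visualization. *Journal of Machine Learning Research*, *1*, 49–75.

Hughes, R. A., White, I. R., Seaman, S. R., Carpenter, J. R., Tilling, K., Sterne, J. A. C. (2014). Joint modelling rationale for chained equations. *BMC Medical Research Methodology*, *14*, 28.

Kuo, K.-L., Wang, Y. J. (2019). Pseudo-Gibbs sampler for discrete conditional distributions. *Annals of the Institute of Statistical Mathematics*, *71*, 93–105.

Lin, N., Smith, A., Zhao, Y. Q. (2026). Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.

Liu, J., Gelman, A., Hill, J., Su, Y.-S., Kropko, J. (2014). On the stationary distribution of iterative imputations. *Biometrika*, *101*, 155–173.

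Muré, J. (2019). Optimal compromise between incompatible conditional probability distributions, with application to Objective Bayesian Kriging. *ESAIM: Probability and Statistics*, *23*, 271–309.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, *65*, 109–120.

Takabatake, K., Akaho, S. (2026). Reconsidering dependency networks from an information geometry perspective. arXiv:2604.01117.

Zou, Y., Näf, J. (2026). A missing guarantee for MICE: Population-level convergence with nonparametric conditionals. arXiv:2612.49031.
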